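# An Obstruction to the Convex Optimization Approach to Matrix-Valued Moment Problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT The scalar rational covariance extension problem is solved by minimizing $\langle c,Q\rangle-\int\Psi\log Q$ over the denominators $Q$, and the weight $\Psi$ parameterizes all solutions. We prove that this theorem has no analogue for $m\times m$ covariances with $m\ge2$ and $n\ge1$ lags, whatever differentiable convex function of $Q$, independent of the data and yielding nonnegative numerators, replaces the logarithmic term. Any such function that produces a model near certain explicit models with a spectral zero on the unit circle must also produce, for other data, a model in a fixed compact set of strictly positive models. Hence the spectral zeros cannot always be prescribed, and no family of such functions parameterizes the denominator-numerator pairs homeomorphically, or even properly. For $n\ge 2$ the same obstruction excludes parameterizations of the monic models with numerators normalized by $\int P=I$ and, for complex data, those in which $\int P$ has bounded condition number. The proof turns the closed one-form of the moment problem into a monotone function for a control system, and shows that a second order optimality condition fails.

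Key words. Moment problems, convex optimization, multivariable covariance extension, spectral zeros, singular extremals.

## 1 Introduction

Georgiou [10] showed that a positive scalar covariance window has a rational extension of bounded degree for every choice of spectral zeros. Uniqueness was proved in [5], and a convex functional which computes the solution was found in [3]. Byrnes and Lindquist [4] then asked why such a functional should exist. Their answer was that the moment equations define a closed one-form on the cone of denominators, and that its primitive is strictly convex. The resulting theory has three properties at once: each solution is computed by convex optimization, every solution is obtained, and the parameter is a coordinate which does not depend on the data.

Much effort has gone into recovering these properties for vector processes. The functional of Blomqvist, Lindquist and Nagamune [2] keeps the degree bound, but reaches only the models with scalar numerator. Matrix priors have been introduced through quantum relative entropy [11], the Hellinger distance [8], the Itakura-Saito distance [7], the beta divergences [18] and, recently, optimal transport [17]. These problems are convex, but in general their solutions violate the degree bound. In another direction, one may fix a matrix numerator or the zero dynamics and solve the moment equations directly [9, 10, 15, 16]. Existence then follows from degree theory, with no convex functional.

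It is natural to suspect that the right functional has not yet been found. Nothing forces the parameter to be the numerator, or to enter linearly, and the numerator could be allowed to move with the data. In this paper we show that none of this freedom helps. We consider every dual functional $\langle C,Q\rangle+\Lambda(Q)$, with $\Lambda$ differentiable and convex on the cone of denominators, which respects the degree bound and positivity. We prove that for $m\geq 2$ no family of these has all three properties. Since covariance extension is a special case of Nevanlinna-Pick interpolation and of the generalized moment problem, there is no universal matrix version of the theorem of [4].

The obstruction lies at the boundary of the set of solutions. If a parameter is a global coordinate, then a model with a spectral zero near the unit circle must keep a zero near the circle when the data vary. Closedness of the one-form implies that this can only happen along optimal trajectories of a certain bilinear control system. For $m=1$ that system is commutative. For $m\geq2$ it has extremals that lose optimality in arbitrarily short time.

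The tools come from optimal control and are not new. The construction of a trajectory without loss follows the pattern of calibrated curves in weak KAM theory [6]. Its identification is an elementary form of the maximum principle [1], and the last step is a second variation of the kind introduced by Kelley [13]. To my knowledge they have not been applied to moment problems before.

## 2 The multivariable covariance extension problem as a moment problem with a complexity constraint

We write $z=e^{i\theta}$, and $\int$ denotes the integral over the unit circle against $d\theta/2\pi$. Let $\mathcal A$ be the space of $m\times m$ matrix polynomials of degree at most $n$. Let $\mathcal S\subset\mathcal A$ be the open set of *stable* polynomials, those which are invertible in the closed unit disc. Let $\mathfrak P$ be the space of Hermitian matrix trigonometric polynomials of degree at most $n$, and $\mathfrak P_+$ the cone of those which are positive definite on the circle. Coefficients are complex. All results except Theorem 3.6(b) also hold when all coefficients are required to be real.

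Let $\mathfrak C_+$ be the set of sequences $C=(C_0,\dots,C_n)$ whose block Toeplitz matrix is positive definite. Given $C\in\mathfrak C_+$, the problem is to find the spectral densities satisfying

$$\int z^j\Phi=C_j,\qquad j=0,1,\dots,n, \tag{2.1}$$

and the complexity constraint

$$\Phi=A^{-1}PA^{-*},\qquad A\in\mathcal S,\quad P\in\mathfrak P_+ . \tag{2.2}$$

These are the spectra of the vector ARMA$(n,n)$ processes. We call $(A,P)$ a *model*, $Q=A^*A\in\mathfrak P_+$ its *denominator* and $P$ its *numerator*. The zeros of $\det P$ are its *spectral zeros*. By the matrix Fejér-Riesz theorem, each $Q\in\mathfrak P_+$ arises from some $A\in\mathcal S$, which is unique if we require $A(0)>0$.

We identify $C$ with the linear functional $\langle C,Q\rangle=\int\operatorname{tr}\Phi Q$ on $\mathfrak P$. A continuous density which is positive definite almost everywhere has its moments in $\mathfrak C_+$.

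For $u,A\in\mathcal A$, let $u\circ A$ be the product truncated modulo $z^{n+1}$. For $P\in\mathfrak P$, put

$$P[u]=2\operatorname{Re}\int\operatorname{tr}(uP).$$

**Lemma 2.1.** *Let $A\in\mathcal S$ and $P\in\mathfrak P$, and let $C$ be the moments of $A^{-1}PA^{-*}$. If $\delta A=u\circ A$ and $\delta Q=A^*\delta A+\delta A^*A$, then*

$$\langle C,\delta Q\rangle=P[u]. \tag{2.3}$$

*For fixed $A$, the map $P\mapsto C$ is a linear bijection from $\mathfrak P$ onto its dual.*

*Proof.* The left member of (2.3) equals $2\operatorname{Re}\int\operatorname{tr}(\delta A\,A^{-1}P)$. The function $\delta A\,A^{-1}-u$ is analytic in the closed disc and divisible by $z^{n+1}$, so it integrates to zero against $P$. This proves (2.3). If $C=0$, then $P[u]=0$ for all $u$, and hence $P=0$. The two spaces have the same dimension. ∎

## 3 Convex criteria and the main theorems

Following [4], consider a rule which assigns to every $Q\in\mathfrak P_+$ a nonnegative density with denominator $Q$, and let $F(Q)$ be its moments. The moment equations say that the one-form

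$$\omega=\langle C-F(Q),dQ\rangle$$

vanishes. The method of [4] applies when $\omega$ is closed and has a convex primitive, which is then of the form

$$\mathbb J(Q)=\langle C,Q\rangle+\Lambda(Q). \tag{3.4}$$

We therefore start from a differentiable function $\Lambda:\mathfrak P_+\to\mathbb R$. By Lemma 2.1, for each $A\in\mathcal S$ there is a unique $P_\Lambda(A)\in\mathfrak P$ such that $A^{-1}P_\Lambda(A)A^{-*}$ has the moments $-d\Lambda(A^*A)$.

We call $\Lambda$ a *criterion* if it is convex and $P_\Lambda(A)\geq0$ on the circle for all $A\in\mathcal S$. Its *graph* is the set of pairs $(A,P_\Lambda(A))$. Thus $A^*A$ minimizes (3.4) exactly when the pair on the graph over $A$ matches the data $C$. The graph is invariant under $(A,P)\mapsto(UA,UPU^*)$ for constant unitary $U$.

**Example 3.1.** If $\Psi$ is a positive scalar trigonometric polynomial of degree at most $n$, then $\Lambda(Q)=-\int\Psi\log\det Q$ is a criterion with $P_\Lambda\equiv\Psi I$. This is the functional of [3, 4] for $m=1$, and that of [2] in general. There are many other criteria. Indeed, by Section 6 every model lies on the graph of one.

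Let $m\geq2$ and $n\geq1$. A diagonal numerator $P_\star=\operatorname{diag}(p_1,\dots,p_m)\in\mathfrak P$ will be called *critical* if, as functions of $\theta\in(-\pi,\pi]$,

(i) $p_1(0)=0$, $p_1''(0)>0$, and $p_1(\theta)>0$ for $\theta\neq0$;

(ii) $p_2,\dots,p_m$ are positive;

(iii) $\mu^2p_2(0)<\kappa\gamma^3$, where $\gamma=p_1''(0)-p_2''(0)$ and $\mu=\max_{j,\theta}p_j(\theta)$.

Here $\kappa>0$ is a constant depending only on $n$, which is fixed in Section 4.

**Example 3.2.** For small $\delta>0$ the numerator

$$P_\star=\operatorname{diag}(2-2\cos\theta,\ 1-\cos\theta+\delta,\ 1,\dots,1)$$

is critical. It describes independent moving averages of order one. The first has a spectral zero on the circle and the second has one close by.

Our basic result concerns a single criterion.

**Theorem 3.3.** *Let $m\geq2$ and $n\geq1$. Let $P_\star$ be critical, and let $A_\star$ be a constant invertible matrix. Then there are a neighborhood $\mathcal V$ of $(A_\star,P_\star)$ in $\mathcal S\times\mathfrak P$ and a compact set $\mathcal K\subset\mathcal S\times\mathfrak P_+$ such that the graph of every criterion which meets $\mathcal V$ also meets $\mathcal K$.*

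The sets $\mathcal V$ and $\mathcal K$ do not depend on the criterion. However close to the circle the first zero is placed, a change of data drives all spectral zeros a definite distance away from it.

**Corollary 3.4.** *If $\mathcal V$ is small enough, no criterion whose graph meets $\mathcal V$ has the same spectral zeros, counted with multiplicity, at all points of its graph.*

*Proof.* The spectral zeros determine $\det P$ up to a constant factor, and hence determine the ratio of its minimum to its maximum on the circle. This ratio has a positive lower bound on $\mathcal K$, and it tends to zero as $P\to P_\star$. ∎

We turn to parameterizations. Let $\mathcal X$ be a metric space. A family of criteria $(\Lambda_x)_{x\in\mathcal X}$ is called *regular* if the following holds. For every $(x,C)\in\mathcal X\times\mathfrak C_+$ the functional (3.4) has a unique minimizer, the corresponding pair lies in

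$$\mathcal M=\{(A,P)\in\mathcal S\times\mathfrak P_+ : A(0)>0\},$$

and the resulting *solution map* $\mathcal X\times\mathfrak C_+\to\mathcal M$ is continuous. Note that $\mathcal M$ is just the set of denominator-numerator pairs $(Q,P)$.

For $m=1$, the family of Example 3.1 is regular and its solution map is a homeomorphism [3, 4, 5].

**Theorem 3.5.** *If $m\geq2$ and $n\geq1$, no regular family of criteria has a solution map which is proper and onto $\mathcal M$. In particular, none has a solution map which is a homeomorphism.*

Thus it does not help to let each solution have finitely many, or compactly many, parameters, as long as the map stays proper.

A model can be rescaled without changing its density. One might therefore ask only for the *monic* models, those with $A(0)=I$. We say that a regular family *parameterizes the monic models* if its solution map, followed by

$$(A,P)\mapsto\big(A(0)^{-1}A,\ A(0)^{-1}PA(0)^{-*}\big), \tag{3.5}$$

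is a homeomorphism onto the set of monic models. In the scalar case this is achieved by the normalization $\int\Psi=1$.

**Theorem 3.6.** *Let $m\geq2$ and $n\geq2$, and suppose that a regular family of criteria parameterizes the monic models.*

*(a) Its solutions cannot all satisfy $\int P=I$.*

*(b) For complex coefficients, the condition number of $\int P$ is unbounded over its solutions.*

Theorem 3.3 is proved in Section 4, and the other two theorems in Section 5.

## 4 A geometric derivation of the obstruction

In this section, products, inverses and exponentials in $\mathcal A$ are taken modulo $z^{n+1}$. The result is read as an ordinary polynomial when it occurs under an integral sign or in $A^*A$. We use the submultiplicative norm $\|E\|=\sum_j\|E_j\|$. Every element of the ball

$$\mathcal B=\{E\in\mathcal A:\|E-I\|\leq\tfrac12\}$$

is stable.

For $|\zeta|=1$, let $k_\zeta=1+2\sum_{j=1}^n\bar\zeta^{\,j}z^j$ be the truncated Herglotz kernel, and write $k=k_1$. Then

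$$P[xx^*k_\zeta]=2x^*P(\zeta)x. \tag{4.6}$$

Let $\mathcal U$ be the convex hull of the elements $xx^*k_\zeta$ with $|x|=1$. It is compact, and $\|u\|\leq2n+1$ on $\mathcal U$. By (4.6), $P\geq\eta I$ on the circle if and only if $P[u]\geq2\eta$ for all $u\in\mathcal U$.

In the real case we keep only the elements of $\mathcal U$ with real coefficients. The last equivalence remains true, because conjugating coefficients preserves $\mathcal U$ and, for real $P$, preserves $P[u]$. No other change is needed.

A *transition of length* $\ell$ is the value $D(\ell)$ of a solution of

$$\dot D=w(t)D,\qquad D(0)=I,$$

where $w$ is measurable with values in $\mathcal U$. We shall use three facts.

- Products of transitions are transitions, and lengths add.
- If $\dot E=-u(t)E$ with $u(t)\in\mathcal U$ and $E(0)=I$, then reversing time shows that $E(t_1)E(t_2)^{-1}$ is a transition of length $t_2-t_1$ for $t_1\leq t_2$. The inverse of every transition is the endpoint of such a trajectory.
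- Since $\mathcal U$ is compact and convex, the set $\mathcal R_\tau$ of all pairs $(t,E(t))$ with $0\leq t\leq\tau$, taken over these trajectories, is compact. This is Filippov's theorem [1].

Define $\tau_0$ by $e^{4(2n+1)\tau_0}=3/2$. For $\tau\leq\tau_0$ we then have $e^sDE\in\mathcal B$ whenever $0\leq s\leq\tau$, $(t,E)\in\mathcal R_\tau$ and $D$ has length at most $2\tau$. Finally, put

$$f(H)=\int\operatorname{tr}(HP_\star H^*-P_\star)=P_\star[H-I]+\int\operatorname{tr}\,(H-I)P_\star(H-I)^* . \tag{4.7}$$

The first lemma eliminates the criteria from the problem.

**Lemma 4.1.** *Suppose that Theorem 3.3 fails for $(A_\star,P_\star)$. Then for each $\tau\in(0,\tau_0]$ there is an $E_0$ with $(\tau,E_0)\in\mathcal R_\tau$ such that*

$$f(DE_0)\geq0\quad\text{for every transition $D$ of length at most }2\tau. \tag{4.8}$$

*Proof.* Shrinking $\mathcal V$ and exhausting $\mathcal S\times\mathfrak P_+$ by compact sets, we obtain criteria $\Lambda_\nu$ with two properties. The graph of $\Lambda_\nu$ contains a point $(A_\nu,P_\nu)$, and these points tend to $(A_\star,P_\star)$. Each compact subset of $\mathcal S\times\mathfrak P_+$ meets only finitely many of the graphs.

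After discarding finitely many indices, all polynomials $H\circ A_\nu$ with $H\in\mathcal B$ lie in one compact subset of $\mathcal S$. Let $Q_\nu(H)$ be the denominator of $H\circ A_\nu$, and set

$$g_\nu(H)=\Lambda_\nu(Q_\nu(I))-\Lambda_\nu(Q_\nu(H)).$$

A differentiable convex function is $C^1$. By Lemma 2.1,

$$\frac{d}{d\varepsilon}\,g_\nu(e^{\varepsilon u}H)\Big|_{\varepsilon=0}=P_{\Lambda_\nu}(H\circ A_\nu)[u]. \tag{4.9}$$

Hence $g_\nu$ does not decrease along a transition, as long as the trajectory stays in $\mathcal B$. By convexity of $\Lambda_\nu$,

$$g_\nu(H)\leq f_\nu(H):=\int\operatorname{tr}\,A_\nu^{-1}P_\nu A_\nu^{-*}\big(Q_\nu(H)-Q_\nu(I)\big). \tag{4.10}$$

(The inverses in (4.10) are pointwise.) Since $A_\star$ is constant, $f_\nu\to f$ uniformly on $\mathcal B$. Choose $L$ with $f_\nu+\tau\leq L$ on $\mathcal B$ for all $\nu$.

Fix $M>\max(1,L/\tau)$, and maximize

$$g_\nu(e^sE)-Ms+t/M$$

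over $(t,E)\in\mathcal R_\tau$ and $s\in[0,\tau]$. The maximum is attained, and it is nonnegative because $g_\nu(I)=0$. At a maximizer we therefore have

$$g_\nu(e^sE)\geq-\tau/M,\qquad s\leq L/M<\tau. \tag{4.11}$$

Let $P=P_{\Lambda_\nu}(e^sE\circ A_\nu)$. Since $s$ can be increased, (4.9) gives $2\int\operatorname{tr}P\leq M$.

Suppose that $t<\tau$. Then the trajectory can be continued with any constant control $u\in\mathcal U$. By (4.9), $P[u]\geq1/M$, that is, $P\geq I/(2M)$. The two bounds put $(e^sE\circ A_\nu,P)$ in a compact subset of $\mathcal S\times\mathfrak P_+$ which depends only on $M$. This can happen for only finitely many $\nu$. Thus $t=\tau$ for all large $\nu$.

Now let $M\to\infty$ and pass to a subsequence of the $\nu$. We obtain $(\tau,E_\nu)\in\mathcal R_\tau$ and $s_\nu$ such that

$$E_\nu\to E_0,\qquad s_\nu\to0,\qquad \liminf g_\nu(e^{s_\nu}E_\nu)\geq0.$$

For every transition $D$ of length at most $2\tau$,

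$$f_\nu(e^{s_\nu}DE_\nu)\geq g_\nu(e^{s_\nu}DE_\nu)\geq g_\nu(e^{s_\nu}E_\nu),$$

and (4.8) follows in the limit. ∎

Since $f(I)=0$, condition (4.8) says that retracing the trajectory from $E_0$ to $I$ is optimal for the terminal cost $f$. This determines the trajectory. Let $u_\star=e_1e_1^*k$.

**Lemma 4.2.** *If $(\tau,E_0)\in\mathcal R_\tau$ satisfies (4.8), then*

$$E_0=e^{-\tau u_\star}=\operatorname{diag}(e^{-\tau k},1,\dots,1).$$

*Proof.* Write $E_0=E(\tau)$, where $\dot E=-u(t)E$ and $E(0)=I$. Define real linear functionals on $\mathcal A$ by

$$\varphi_t(w)=P_\star[E(t)^{-1}wE(t)].$$

For small $\varepsilon>0$ and $t<\tau$, both

$$E(t)^{-1}e^{\varepsilon u_\star}E(t)E_0^{-1}\qquad\text{and}\qquad E(t)^{-1}E(t+\varepsilon)E_0^{-1}$$

are transitions, of lengths $\tau+\varepsilon$ and $\tau-\varepsilon$. Insert them in (4.8), divide by $\varepsilon$ and let $\varepsilon\to0$. For almost every $t$ this gives

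$$\varphi_t(u_\star)\geq0,\qquad\varphi_t(u(t))\leq0. \tag{4.12}$$

Next, let $x$ be a unit vector, and let $x'$ be its component orthogonal to $e_1$. By (i), (ii) and (4.6), $\varphi_0(xx^*k_\zeta)$ is at least a positive constant times $|\zeta-1|^2+|x'|^2$. On the other hand, $\|xx^*k_\zeta-u_\star\|$ is at most a constant times $|\zeta-1|+|x'|$. Since the squared norm is convex, there is a $c>0$ such that

$$c\|u-u_\star\|^2\leq\varphi_0(u)\qquad\text{for all }u\in\mathcal U.$$

Using $\varphi_0(u_\star)=0$ and (4.12), we get

$$c\|u(t)-u_\star\|^2\leq(\varphi_0-\varphi_t)(u(t)-u_\star),$$

and hence

$$c\|u(t)-u_\star\|\leq\|\varphi_t-\varphi_0\|. \tag{4.13}$$

Differentiation gives $\dot\varphi_t(w)=\varphi_t(uw-wu)$. The commutator $u_\star w-wu_\star$ has zero diagonal and $P_\star$ is diagonal, so $\varphi_0$ annihilates it. Therefore

$$\|\dot\varphi_t\|\leq2\|u(t)\|\,\|\varphi_t-\varphi_0\|+2\|\varphi_0\|\,\|u(t)-u_\star\|.$$

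By (4.13) and Gronwall's inequality, $\varphi_t=\varphi_0$ for all $t$. Then (4.13) gives $u(t)=u_\star$ almost everywhere. ∎

It remains to beat this trajectory, which we do by turning the direction of the zero.

**Lemma 4.3.** *There is a $\kappa>0$, depending only on $n$, with the following property. If $P_\star$ satisfies (i)–(iii), then there are $\tau\in(0,\tau_0]$ and a transition $D$ of length at most $2\tau$ such that $f(De^{-\tau u_\star})<0$.*

*Proof.* For $\tau\leq\tau_0$ and $0<\varepsilon\leq1$, put

$$X(t)=\frac\tau\pi\sin\frac{\pi t}\tau,\qquad\xi=\dot X,\qquad x(t)=e_1+\varepsilon\xi(t)e_2 .$$

Solve $\dot D=kx(t)x(t)^*D$ on $[0,\tau]$ with $D(0)=I$. After a change of time, $D=D(\tau)$ is a transition of length $\int_0^\tau|x|^2dt\leq2\tau$. Let $H=De^{-\tau u_\star}$. It differs from $I$ only in the leading $2\times2$ block, where variation of constants gives

$$\begin{aligned}
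H_{11}&=1+\varepsilon^2k^2\iint\xi(t)\xi(s)e^{-(t-s)k}\,ds\,dt+O(\varepsilon^3),\\
H_{22}&=1+\varepsilon^2k\int_0^\tau\xi^2dt+\varepsilon^2k^2\iint\xi(t)\xi(s)e^{(t-s)k}\,ds\,dt+O(\varepsilon^3),\\
H_{21}&=\varepsilon k\int_0^\tau\xi(t)e^{-(\tau-t)k}dt+O(\varepsilon^3),\\
H_{12}&=\varepsilon k\int_0^\tau\xi(t)e^{(\tau-t)k}dt+O(\varepsilon^3).
\end{aligned}$$

The double integrals are over $0<s<t<\tau$. Since $X(0)=X(\tau)=0$, we have

$$\int_0^\tau\xi\,dt=0,\qquad\iint\xi(t)\xi(s)\,ds\,dt=0,$$

$$\iint(t-s)\xi(t)\xi(s)\,ds\,dt=-\int_0^\tau X^2dt=-\frac{\tau^3}{2\pi^2}.$$

Also $\int_0^\tau\xi^2dt=\tau/2$. Expanding the exponentials, we find that the coefficients of $\varepsilon$ in $H_{21}$ and $H_{12}$ are $O(\tau^2)$. The coefficients of $\varepsilon^2$ in $H_{11}$ and $H_{22}$ are, respectively,

$$\frac{\tau^3}{2\pi^2}k^3+O(\tau^4)\qquad\text{and}\qquad\frac\tau2k-\frac{\tau^3}{2\pi^2}k^3+O(\tau^4).$$

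The implied constants depend only on $n$.

We have $k^3=1+\sum_{j=1}^n(4j^2+2)z^j$. Hence every real-valued trigonometric polynomial $p(\theta)$ of degree at most $n$ satisfies

$$p[k]=2p(0),\qquad p[k^3]=2p(0)-4p''(0).$$

Only the diagonal of $H$ enters the linear term of (4.7), and the quadratic term contributes $O(\mu\tau^4)$ to the coefficient of $\varepsilon^2$. Since $p_1(0)=0$, there is a $\beta=\beta(n)>0$ such that

$$\lim_{\varepsilon\to0}\frac{f(H)}{\varepsilon^2}\leq p_2(0)\,\tau-\frac{2\gamma+p_2(0)}{\pi^2}\,\tau^3+\beta\mu\tau^4 . \tag{4.14}$$

Set

$$\rho=\min\Big(\frac{\tau_0}{n^2},\frac1{\pi^2\beta}\Big),\qquad\kappa=\frac{\rho^2}{\pi^2},\qquad\tau=\frac{\rho\gamma}\mu .$$

Condition (iii) gives $\gamma>0$, and Bernstein's inequality gives $\gamma\leq n^2\mu$. Thus $0<\tau\leq\tau_0$. Moreover $\beta\mu\tau^4\leq\gamma\tau^3/\pi^2$. The right member of (4.14) is therefore at most

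$$\tau\big(p_2(0)-\kappa\gamma^3/\mu^2\big),$$

which is negative by (iii). So $f(H)<0$ for small $\varepsilon$. ∎

If Theorem 3.3 failed, then Lemmas 4.1 and 4.2, applied with the $\tau$ of Lemma 4.3, would contradict that lemma. This proves Theorem 3.3.

The leading terms of (4.14) are the action of a harmonic oscillator, with mass proportional to $p_2(0)$ and stiffness essentially proportional to $\gamma$. As the second spectral zero approaches the circle the mass tends to zero, and so does the time for which the trajectory remains optimal.

## 5 Nonexistence of convex parameterizations

*Proof of Theorem 3.5.* Suppose that the solution map is proper and onto. Take $P_\star$ from Example 3.2, and choose $(x_\nu,C_\nu)$ with solution $(I,P_\star+I/\nu)$.

By Theorem 3.3, the graph of $\Lambda_{x_\nu}$ meets $\mathcal K$ for all large $\nu$. After a constant unitary change, these points of intersection lie in a fixed compact subset of $\mathcal M$. Each of them is the solution for the parameter $x_\nu$ and its own moments. By properness, a subsequence of $x_\nu$ converges to some $x\in\mathcal X$.

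The data $C_\nu$ converge to the moments $C$ of $P_\star$. Since $P_\star$ is singular at only one point, $C\in\mathfrak C_+$. By continuity, the solution for $(x,C)$ is $(I,P_\star)$. But this pair is not in $\mathcal M$. ∎

*Proof of Theorem 3.6.* Suppose that the condition number of $\int P$ never exceeds $b$. In part (a) we have $b=1$. Choose $\delta\in(0,1)$ with $9b^3\delta<\kappa$, and put

$$R=\operatorname{diag}\Big(1-\cos\theta,\ \tfrac23(1-\delta)(1-\cos\theta)^2+\delta,\ 1,\dots,1\Big),$$

$$R_\nu=(1-1/\nu)R+I/\nu .$$

Then $\int R_\nu=I$. For every constant diagonal matrix $\Delta>0$ with $I\leq\Delta^2\leq bI$, the numerator $\Delta R\Delta$ is critical, because it has $\gamma\geq1$, $\mu\leq3b$ and $p_2(0)\leq b\delta$.

For unitary $U$, the monic model $(I,UR_\nu U^*)$ comes from a unique parameter. The corresponding solution is

$$(G,\ GUR_\nu U^*G),$$

where $G=G_\nu(U)$ is a constant positive definite matrix. Its numerator has integral $G^2$.

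We claim that $U^*GU$ is diagonal for some $U=U_\nu$. In part (a), $G=I$ and we take $U=I$. In part (b), $G_\nu$ is continuous and is unchanged when $U$ is multiplied on the right by a diagonal unitary matrix. It is therefore a function on the complex flag manifold

$$\{Y=U\operatorname{diag}(1,2,\dots,m)U^*\}.$$

The formula $Y\mapsto i(GY-YG)$ defines a continuous tangent vector field there. The Euler characteristic of the flag manifold is $m!$, so this field has a zero. At a zero, $G$ commutes with $Y$, which proves the claim.

Put $\Delta_\nu=U_\nu^*G_\nu(U_\nu)U_\nu$, and let $x_\nu$ be the parameter just found. The graph of $\Lambda_{x_\nu}$ contains

$$(\Delta_\nu U_\nu^*,\ \Delta_\nu R_\nu\Delta_\nu).$$

Replacing a criterion $\Lambda(Q)$ by $t\Lambda(Q/t)$, with $t>0$, changes its graph by $(A,P)\mapsto(\sqrt tA,tP)$ and leaves its image under (3.5) unchanged. We may thus rescale each $\Lambda_{x_\nu}$ so that $I\leq\Delta_\nu^2\leq bI$. Along a subsequence, $U_\nu\to U$ and $\Delta_\nu\to\Delta$.

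Now apply Theorem 3.3 at $(\Delta U^*,\Delta R\Delta)$. For large $\nu$ the rescaled graphs meet $\mathcal K$, whose image under (3.5) is a compact set of monic models. Hence a subsequence of $x_\nu$ converges in $\mathcal X$. The moments of $U_\nu R_\nu U_\nu^*$ converge in $\mathfrak C_+$. By continuity, $(I,U_\nu R_\nu U_\nu^*)$ must converge to a monic model with numerator in $\mathfrak P_+$. This is impossible, since $R$ is singular at $\theta=0$. ∎

## 6 Duality theory for shaping filters

The obstruction does not come from a shortage of criteria. We show this with a simple family, which also indicates what survives when zeros are allowed to cross the circle. It is a causal version of the Hellinger problem of [8]. It is also closely related to the matching of Markov parameters and covariances [12, 14].

Let $H^2$ be the Hardy space of $m\times m$ matrix functions, with inner product $(V,W)=\int\operatorname{tr}VW^*$. Let $\Pi_+$ be the orthogonal projection onto $H^2$, and put $T_QV=\Pi_+(QV)$. For a prior filter $W_0\in\mathcal A$, define

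$$\Lambda^{W_0}(Q)=(T_Q^{-1}W_0,W_0).$$

This function is convex, because inversion is operator convex. Its derivative in the direction $\delta Q$ is $-\int\operatorname{tr}(WW^*\delta Q)$, where, for $Q=A^*A$,

$$W=T_Q^{-1}W_0=A^{-1}B,\qquad B=\Pi_+(A^{-*}W_0)\in\mathcal A.$$

Hence $\Lambda^{W_0}$ is a criterion with numerator $BB^*$. Any $B\in\mathcal A$ is obtained by taking $W_0=\Pi_+(A^*B)$. By the Fejér-Riesz theorem, every model therefore lies on the graph of one of these criteria.

**Proposition 6.1.** *Let $A\in\mathcal S$ and $B\in\mathcal A$ with $\det B\not\equiv0$. Put $W=A^{-1}B$, $Q=A^*A$ and $W_0=\Pi_+(A^*B)$, and let $C$ be the moments of $WW^*$. Then $W$ is the unique filter nearest to $W_0$ among all $V\in H^2$ for which $VV^*$ has the moments $C$. The pair $(C,W_0)$ determines both $W$ and $Q$.*

*Proof.* We have $T_QW=W_0$. For each admissible $V$, also $\|V\|^2=\operatorname{tr}C_0$ and $(T_QV,V)=\langle C,Q\rangle$. Consequently

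$$\|V-W_0\|^2-\|W-W_0\|^2=2\operatorname{Re}(T_QW,W-V)=\|A(V-W)\|^2,$$

which proves the first assertion.

If $Q'$ is a second denominator belonging to $(C,W_0)$, then $\Pi_+((Q-Q')W)=0$. Hence $\Pi_+(W^*(Q-Q')W)=0$. The function $W^*(Q-Q')W$ is Hermitian, so it vanishes. Since $W$ is invertible almost everywhere, $Q=Q'$. ∎

Thus, for fixed data, distinct shaping filters have distinct priors. A spectral density, however, has several shaping filters, and whether a given prior yields the minimum phase one depends on the data.

## 7 Conclusions

In the scalar moment problem with complexity constraint, one family of convex functionals both computes the solutions and provides global coordinates for them. We have shown that for matrix covariance extension these two roles cannot be combined. The result covers every dual functional $\langle C,Q\rangle+\Lambda(Q)$ on the cone of denominators with $\Lambda$ differentiable, convex and independent of the data, and with nonnegative numerators.

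Two limits of the result should be noted. It says nothing about optimization problems of another form, for instance those in which the variable dual to the data is not the denominator. For monic models, it leaves open the case $n=1$, families in which $\int P$ becomes arbitrarily ill-conditioned and, for real data, normalizations other than $\int P=I$.
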